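# Sharp Noise Thresholds for Performative Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative privacy, users whose data leak may stop contributing, so noise added today buys data tomorrow. Mukherjee, Cyffers and Chevaleyre gave a noise level that suffices for the population to grow in expectation over one round, and treated longer horizons in a mean-field approximation. We determine the noise threshold of the random process itself. For general data distributions, it separates perpetual growth from collapse, within a relative window of order $N_0^{-1/2}+d_*^{-1/2}$. Here $N_0$ is the initial population and $d_*$ is the effective rank of the data, and this window cannot be narrowed in general. We also find the optimal distribution-free constant for expected growth, and an asymptotic closed form for the noise that minimizes the true cumulative error. For ridge regression, we lower the known sufficient noise by a factor of order $N$, prove that the new bound is tight, and locate the survival threshold for Gaussian designs.

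## 1 Introduction

Privacy noise harms the current estimate, but it can retain the users on whom later estimates depend. Mukherjee, Cyffers and Chevaleyre (2026), cited below as MCC, turned this trade-off into a model. A platform repeatedly publishes a noisy statistic, and a record leaks when its membership log-likelihood ratio exceeds a tolerance $\tau$. Leaked users leave with probability $q$, and the others recruit with probability $r$.

The main theorem of MCC for this model (their Theorem 2) concerns the mean of $n$ records clipped to norm $R$. It shows that the expected population does not decrease in the next round when the noise scale is at least

$$
\gamma_c=\frac{2R\sqrt n}{(n-1)s_c},\qquad s_c=\sqrt{\Phi^{-1}\!\Big(\frac q{q+r}\Big)^2+2\tau}-\Phi^{-1}\!\Big(\frac q{q+r}\Big). \tag{1}
$$

Their Theorem 3 gives a counterpart for ridge regression.

These conditions are only sufficient, and they do not say whether the population survives. All users are exposed to the same noise vector, so their departures can remain correlated however many they are. A bad round also leaves the remaining users more exposed. We work in the same model, with no mean-field approximation. Our contributions are the following:

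- We replace (1) by the **optimal distribution-free threshold** (Theorem 1). It is always smaller than $\gamma_c$, and equals $\gamma_c/2$ when $r\ge q$ and $\tau\le2$.
- We prove a **two-sided threshold for survival over an infinite horizon** (Theorem 2), and show that its window has the right order (Proposition 1).
- We compute the **utility-maximizing noise** to first order (Theorem 3). For large populations it is positive however weak the feedback is.
- For **ridge regression**, we replace a threshold that grows linearly in $n$ by a bounded one that is tight up to constants (Theorem 4). For Gaussian designs, the survival threshold has order $\sqrt{d/N_0}$ (Theorem 5).

## 2 Related work

**Privacy and participation.** The model, the leakage formula (3) and the observation that small populations leak more are due to MCC. They analyze randomized response exactly as a Galton–Watson process. For the Gaussian mechanism, they point out that shared noise and density dependence obstruct that analysis. We know of no later work on these thresholds. Bassily et al. (2026) study a different problem, in which participants choose their own privacy levels.

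**Performativity and population dynamics.** The model is a stateful form of performative prediction (Perdomo et al., 2020; Brown et al., 2022). It is also a density-dependent relative of branching processes in a random environment (Smith and Wilkinson, 1969). Roth and Schreiber (2014) study Allee effects under environmental noise. Hou et al. (2026) identify a transition layer of relative width $N^{-1/2}$ around the Allee threshold of birth–death processes. Our window has a second term, which comes from the shared noise.

**Membership inference attacks.** The leakage statistic is the privacy loss of Gaussian differential privacy (Dong et al., 2022). Its dependence on the record was studied by Azize and Basu (2025) for means, and by Wang (2019) for regression through leverages and residuals. Summing leverages is a standard device in average stability (Gonen and Shalev-Shwartz, 2018), and we use it in Theorem 4. Our main additional ingredient is a bound on the joint fluctuations of all leakage events.

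## 3 Mean estimation with membership inference detection

### 3.1 Setting

The process starts at $N_1=N_0$. In a round with $N_t=n$ users, fresh records $z_1,\dots,z_n\in\mathbb R^d$ are drawn independently from $\mathcal D$. If records are clipped, $\mathcal D$ denotes their law after clipping. It has mean $\mu$ and covariance $\Sigma$. The platform releases

$$\hat\theta+\gamma g/\sqrt n,\qquad g\sim\mathcal N(0,I_d),$$

where $\hat\theta=\bar z$ is the sample mean. Let $\hat\theta_{(i)}$ be the estimate without record $i$, and set

$$w_i=n(\hat\theta-\hat\theta_{(i)}),\qquad v_i=\frac{w_i}{\gamma\sqrt n}.$$

For the mean, $w_i=z_i-\bar z_{(i)}=\frac n{n-1}(z_i-\bar z)$. With the noise covariance held fixed, the log-likelihood ratio of record $i$ is $\|v_i\|^2/2+\langle v_i,g\rangle$. The record therefore leaks when $I(v_i,g)=1$, where

$$I(v,g)=\mathbf 1\{\|v\|^2/2+\langle v,g\rangle>\tau\}. \tag{2}$$

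At $\gamma=0$, it leaks whenever $w_i\neq0$. Using independent coins, each leaked user leaves with probability $q$ and each other user recruits one newcomer with probability $r$. The process stops once $N_t\le1$, and we call this *collapse*. We take $q,r\in(0,1)$, although Theorems 1 and 4 also allow the value 1.

Put $\psi(s)=\Phi(s/2-\tau/s)$ and $\psi(0)=0$. The leakage probability and the expected growth factor are

$$p_n(\gamma)=\mathbb E\,\psi(\|v_1\|),\qquad C_n(\gamma)=1+r-(q+r)p_n(\gamma). \tag{3}$$

Thus $C_n\ge1$ exactly when $p_n\le p_c:=r/(q+r)$. The constant in (1) is $s_c=\psi^{-1}(p_c)$. Matrix norms are operator norms.

### 3.2 The optimal distribution-free threshold

The bound (1) places every record at distance $2R$ from the mean, which no dataset can do. The true extremal problem is

$$
\Psi(s)=\max\big\{\pi\psi(sa_1)+(1-\pi)\psi(sa_2)\big\},
$$

where the maximum is over $\pi,m\in[0,1]$ and $a_1,a_2\in[1-m,1+m]$ satisfying $\pi a_1^2+(1-\pi)a_2^2=1-m^2$. The function $\Psi$ increases continuously from 0 to 1.

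**Theorem 1 (Optimal Noise Threshold for Expected Growth).** *Let*

$$\gamma_{\rm wc}=\frac{R\sqrt n}{(n-1)\Psi^{-1}(p_c)}.$$

*(a) For every $n\ge2$ and every $\mathcal D$ on the ball of radius $R$, the condition $\gamma\ge\gamma_{\rm wc}$ implies $C_n(\gamma)\ge1$.*

*(b) If $d\ge2$, there is a $\mathcal D$ on that ball such that, for each $\epsilon\in(0,1)$, we have $C_n((1-\epsilon)\gamma_{\rm wc})<1$ for all large $n$.*

*(c) Always $\gamma_c/2\le\gamma_{\rm wc}<\gamma_c$. If $r\ge q$ and $\tau\le2$, then $\gamma_{\rm wc}=\gamma_c/2$.*

All proofs for this section are in Appendix A.

### 3.3 Survival and collapse

We now turn from one expected step to the whole trajectory. Let $W=z-\mu$ with $z\sim\mathcal D$. We assume $\Pr(W\ne0)>p_c$, which only excludes a large atom at the mean. There is then a unique $b>0$ with

$$\mathbb E\,\psi(\|W\|/b)=p_c. \tag{4}$$

Define the critical noise, the critical population and the effective rank by

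$$\gamma_\dagger=\frac b{\sqrt{N_0}},\qquad N_\dagger=\frac{b^2}{\gamma^2},\qquad d_*=\frac{\operatorname{Tr}\Sigma}{\|\Sigma\|}.$$

**Theorem 2 (Sharp Noise Threshold for Survival).** *Suppose $\operatorname{Tr}\Sigma\le Bb^2$. There are $K,c>0$, depending only on $q,r,\tau,B$, with the following property. For $N_0\ge2$ and $\gamma>0$ with $\alpha:=\gamma/\gamma_\dagger\ne1$, put*

$$\varepsilon=\frac{K\alpha}{|\alpha^2-1|}\Big(\frac{\alpha}{\sqrt{N_0}}+\frac1{\sqrt{d_*}}\Big).$$

*(a) If $\gamma>\gamma_\dagger$, then with probability at least $1-\varepsilon$,*

$$N_t-N_\dagger\ge(1+c)^{t-1}(N_0-N_\dagger)\ \text{ for all }t,\qquad\text{and}\qquad N_{t+1}/N_t\to1+r.$$

*(b) If $\gamma<\gamma_\dagger$, the population collapses with probability at least $1-\varepsilon$.*

The theorem covers arbitrary distributions with finite variance, subject to the condition on the atom, since one may take $B=\operatorname{Tr}\Sigma/b^2$. For a fixed distribution and $N_0\to\infty$, the error $\varepsilon$ vanishes when $\alpha\to0$ or $\alpha\to\infty$. So $\gamma_\dagger$ has the right order in every dimension. If also $d_*\to\infty$ with $B$ bounded, the transition occurs at $\alpha=1+o(1)$.

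### 3.4 The Gaussian data case

**Corollary 1.** *Let the records be Gaussian with covariance $\Sigma_0$, either unclipped ($R=\infty$) or centered and clipped at any radius $R$. If $N_0\to\infty$ and $\operatorname{Tr}\Sigma_0/\|\Sigma_0\|\to\infty$, then*

$$\gamma_\dagger\sim\frac{\min(R,\sqrt{\operatorname{Tr}\Sigma_0})}{s_c\sqrt{N_0}}.$$

*For fixed $\epsilon>0$, with probability tending to one, the population grows forever if $\gamma\ge(1+\epsilon)\gamma_\dagger$ and collapses if $0<\gamma\le(1-\epsilon)\gamma_\dagger$.*

In this setting (1) overshoots by the factor $2\max(1,R/\sqrt{\operatorname{Tr}\Sigma_0})$. Neither term in the window of Theorem 2 can be removed, as the next result shows.

**Proposition 1 (Width of the Transition).** *Fix $A>0$.*

*(a) Let $\mathcal D=\mathcal N(\mu,I_d)$, $q\ne r$ and $\delta=N_0^{-1/2}+d^{-1/2}$. There is $c=c(q,r,\tau,A)>0$ such that the collapse probability lies in $[c,1-c]$ whenever $\delta\le c$ and $|\alpha-1|\le A\delta$.*

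*(b) Let $q>r$, and fix a distribution that is symmetric about its mean and has no atom there. For $\gamma=A\gamma_\dagger$, the collapse probability stays bounded away from zero as $N_0\to\infty$.*

**Remark 1 (Expected Growth Does Not Ensure Survival).** Part (b) applies to clipped centered Gaussians in fixed dimension. For them, no constant multiple of $\gamma_c$ makes the collapse probability vanish. The proof shows that one round removes a constant fraction of the users with probability bounded below. Hence the exponential one-step concentration bound stated in the appendix of MCC fails at this noise scale. We do not use that bound.

### 3.5 Optimization of the noise scale

Let $\Sigma$ be invertible. Given $N_t$, the expected squared Mahalanobis error about $\mu$ is $(d+\gamma^2\operatorname{Tr}\Sigma^{-1})/N_t$. Charging rounds after collapse as if one user remained, the cumulative error is

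$$\mathcal E_T(\gamma)=(d+\gamma^2\operatorname{Tr}\Sigma^{-1})\sum_{t=1}^T\mathbb E\frac1{\max(N_t,1)}.$$

MCC numerically minimize a mean-field surrogate of this quantity. The true minimizer has an explicit asymptotic form.

**Theorem 3 (Utility-Maximizing Noise).** *Fix $\mathcal D$ and $T\ge2$, and let $H_T=\sum_{k=0}^{T-1}(1+r)^{-k}$. Define*

$$
\gamma_0=\begin{cases}
\dfrac{R_0\sqrt{2\ln N_0}}{\tau\sqrt{N_0}} & \text{if } R_0:=\operatorname{ess\,sup}\|z-\mu\|<\infty,\\[3mm]
\dfrac{\sqrt{\|\Sigma\|}\,\ln N_0}{\tau\sqrt{N_0}} & \text{if } \mathcal D=\mathcal N(\mu,\Sigma).
\end{cases}
$$

*As $N_0\to\infty$, every minimizer $\gamma^*$ of $\mathcal E_T$ on $[0,\infty)$ satisfies*

$$\gamma^*\sim\gamma_0,\qquad \mathcal E_T(\gamma^*)=\frac{dH_T}{N_0}\big(1+O(\gamma_0^2)\big).$$

*Every schedule that chooses $\gamma_t$ from the past has error at least $\frac{dH_T}{N_0}(1-O(1/N_0))$. If $\mathcal D$ has no atoms, the non-private error is $\mathcal E_T(0)\sim\frac d{N_0}\sum_{k=0}^{T-1}(1-q)^{-k}$.*

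Privacy is therefore strictly optimal for all $q,r\in(0,1)$ once the population is large. To first order, the best noise does not depend on $q$, $r$ or $T$.

**Remark 2 (Connection to Classical Calibration).** For bounded records, the optimal standard deviation $\gamma^*/\sqrt{N_0}$ is asymptotic to $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ with $\Delta=R_0/N_0$, $\epsilon=\tau$ and $\delta=1/N_0$. This is the textbook formula for the Gaussian mechanism (Dwork and Roth, 2014). Here it comes from utility maximization alone.

## 4 Linear regression with membership inference detection

Records are now pairs $(x_i,y_i)$, and the released statistic is $\hat\theta=A^{-1}X^\top y$ with $A=X^\top X+\lambda I_d$ and $\lambda>0$. The penalty stays fixed when a record is removed. Equations (2) and (3) still hold, and collapse now means $N_t\le d$. When $\|x_i\|\le R$ and $|y_i|\le Y$, the sufficient noise of MCC is

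$$\frac{RY\sqrt n}{\lambda s_c}\Big(1+R\sqrt{n/\lambda}\Big). \tag{5}$$

This grows linearly in $n$, so it certifies no fixed noise level along a growing trajectory.

**Theorem 4 (Tight Threshold for Expected Growth).** *Let $n\ge4d/p_c$, $\kappa_\tau=\sup_{s>0}\psi(s)/s$, and*

$$\Gamma=Y\min\Big(\frac{R\sqrt n}{\lambda},\sqrt{\frac d\lambda}\Big).$$

*(a) For every distribution with $\|x\|\le R$ and $|y|\le Y$, the condition $\gamma\ge3\kappa_\tau\Gamma/p_c$ implies $C_n(\gamma)\ge1$.*

*(b) There is $c=c(q,r,\tau)>0$ such that, for all such $n,d,R,Y,\lambda$, some distribution obeying these bounds has $C_n(\gamma)<1$ for all $0<\gamma\le c\Gamma$.*

For large $n$, this improves (5) by a factor of order $nR^2/(\lambda\sqrt d)$. MCC remark that well-specified data should have much smaller leave-one-out shifts than their bound allows. We turn this remark into a two-sided survival threshold.

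**Theorem 5 (Survival Threshold for Gaussian Designs).** *Let $x\sim\mathcal N(0,\Sigma)$ and $y=x^\top\theta_t^*+\xi$, with independent $\xi\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, and no clipping. Suppose that the eigenvalues of $\Sigma$ lie in $[1/\beta,\beta]$, and that the deterministic parameters satisfy $\|\theta_t^*\|\le\beta$. Define $b$, $\gamma_\dagger$ and $N_\dagger$ as before, using $W=\xi\Sigma^{-1}x$.*

*For $N_0>d$, both conclusions of Theorem 2 hold with*

$$\varepsilon=\frac{K\alpha}{|\alpha^2-1|}\Big(\alpha\sqrt{\frac d{N_0}}+\frac1{\sqrt d}\Big),$$

*where the constants depend only on $q,r,\tau,\lambda,\sigma,\beta$. Moreover $\gamma_\dagger\asymp\sqrt{d/N_0}$. As $d\to\infty$,*

$$\gamma_\dagger\sim\frac{\sigma\sqrt{\operatorname{Tr}\Sigma^{-1}}}{\tilde s_c\sqrt{N_0}},\qquad\text{where }\ \mathbb E_{\zeta\sim\mathcal N(0,1)}\,\psi(\tilde s_c|\zeta|)=p_c.$$

The transition is thus sharp for $1\ll d\ll N_0$. Both theorems are proved in Appendix B.

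## 5 Discussion and future work

Survival is governed by the typical influence of a record, through (4). The effective rank controls how far shared noise can move the population from its mean behavior. The utility optimum is governed by the tail of the influence, and exceeds the survival threshold by a logarithmic factor.

Some cases remain open. Theorem 3 fixes the horizon and the distribution, and at very long horizons the risk of collapse may shift the optimum. Theorem 5 gives no sharp threshold when $d$ is proportional to $N_0$. Finally, our lower bounds concern isotropic Gaussian noise, and other mechanisms may sustain the population at a lower cost.

## References

- A. Azize and D. Basu. Some targets are harder to identify than others: quantifying the target-dependent membership leakage. *AISTATS*, 2025.
- R. Bassily, K. Donahue, D. Sen, A. Zhao and J. Ziani. Data sharing with endogenous choices over differential privacy levels. arXiv:2602.09357, 2026.
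- G. Brown, S. Hod and I. Kalemaj. Performative prediction in a stateful world. *AISTATS*, 2022.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning. *JMLR*, 2018.
- T. Hou, K. Yan and D. Zhou. Quasi-stationary distributions and sharp metastable asymptotics for birth–death processes with a strong Allee effect. arXiv:2609.31807, 2026.
- U. Mukherjee, E. Cyffers and Y. Chevaleyre. Performative privacy: when differential privacy maximizes utility. arXiv:2608.28198, 2026.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. *ICML*, 2020.
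- R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.
- G. Roth and S. Schreiber. Pushed beyond the brink: Allee effects, environmental stochasticity, and extinction. arXiv:1405.1686, 2014.
- W. Smith and W. Wilkinson. On branching processes in random environments. *Ann. Math. Statist.*, 1969.
- Y.-X. Wang. Per-instance differential privacy. *J. Privacy and Confidentiality*, 2019.

# Appendix

The positive constants $K$ and $c$ may change from line to line. In a round with $n$ users, we write $F$ for the leaked fraction and $G=N_{t+1}/n$. Given the records and $g$, the variable $G$ is an average of independent terms. Its conditional mean is $1+r-(q+r)F$, and its conditional variance is at most $1/(4n)$.

## A Proofs from Section 3

### A.1 Generic results

**Lemma 1.** *There is $\kappa=\kappa(\tau)\ge1$ such that $\psi$ is $\kappa$-Lipschitz, $\sqrt{\psi(s)}\le\kappa\min(s,s^2)$, and*

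$$\Pr_g\big(I(v,g)\ne I(v',g)\big)\le\kappa\|v-v'\|.$$

*Proof.* The derivative $\psi'(s)=\Phi'(s/2-\tau/s)(1/2+\tau/s^2)$ is positive and bounded. The Gaussian tail bound gives

$$\psi(s)\le\exp\big(\tau/2-\tau^2/(2s^2)\big) \tag{6}$$

for $s\le\sqrt{2\tau}$, and (6) is trivial for larger $s$. This proves the first two claims, and the third when $v$ or $v'$ is zero.

Now let $0<s=\|v\|\le s'=\|v'\|$, and let $\vartheta$ be the angle between the vectors. Shrinking $v'$ to length $s$ changes its indicator with probability $\psi(s')-\psi(s)\le K\|v-v'\|$.

It remains to compare two half-spaces at the same level $a=\tau/s-s/2$. For standard normal variables with correlation $\rho$, Plackett's (1954) identity says that the derivative in $\rho$ of $\Pr(\xi_1>a,\xi_2>a)$ is their joint density at $(a,a)$. The symmetric difference therefore has probability

$$2\int_{\cos\vartheta}^1\frac{e^{-a^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,d\rho\le\frac\vartheta\pi e^{-a^2/2}\le Ks\vartheta .$$

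Finally, $\|v-v'\|\ge2s\sin(\vartheta/2)\ge2s\vartheta/\pi$. ∎

**Lemma 2 (Effect of the Shared Noise).** *Let $V$ be a random vector and $L(g)=\mathbb E_VI(V,g)$. Then $\operatorname{Var}L(g)\le K\|\mathbb EVV^\top\|$, with $K=K(\tau)$.*

*Proof.* Write $S=\|V\|$ and $U=V/S$, with $U=0$ when $V=0$. Expand in orthonormal Hermite polynomials:

$$I(V,g)=\sum_{k\ge0}c_k(S)h_k(\langle U,g\rangle),\qquad \sum_kc_k(S)^2=\psi(S).$$

For unit vectors $e,e'$, we have $\mathbb E\,h_k(\langle e,g\rangle)h_l(\langle e',g\rangle)=\mathbf 1_{k=l}\langle e,e'\rangle^k$. With an independent copy $(S',U')$, this gives

$$\operatorname{Var}L(g)=\mathbb E\sum_{k\ge1}c_k(S)c_k(S')\langle U,U'\rangle^k.$$

The term $k=1$ equals $\|\mathbb E\,c_1(S)U\|^2$. Since $|c_1(S)|\le\kappa S$, every unit vector $e$ satisfies

$$|\mathbb E\,c_1(S)\langle U,e\rangle|\le\kappa\,\mathbb E|\langle V,e\rangle|\le\kappa\|\mathbb EVV^\top\|^{1/2}.$$

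By Cauchy–Schwarz, the remaining terms sum to at most

$$\mathbb E\sqrt{\psi(S)\psi(S')}\,\langle U,U'\rangle^2=\operatorname{Tr}M^2,\qquad M=\mathbb E\sqrt{\psi(S)}\,UU^\top.$$

We have $\operatorname{Tr}M\le1$ and $M\preceq\kappa\,\mathbb EVV^\top$. Hence $\operatorname{Tr}M^2\le\kappa\|\mathbb EVV^\top\|$. ∎

The next lemma applies to both estimators. Let $W_i$ be the copy of $W$ computed from record $i$. Put $u=n/N_\dagger$, so that $\gamma\sqrt n=b\sqrt u$, and define

$$L_u(g)=\mathbb E_WI\Big(\frac W{b\sqrt u},g\Big),\qquad \bar C(u)=1+r-(q+r)\,\mathbb E L_u(g),\qquad e_n=\mathbb E\min\Big(1,\frac{\|w_1-W_1\|}{b\sqrt u}\Big).$$

The function $\bar C$ is increasing, with $\bar C(1)=1$ and $\bar C(\infty)=1+r$.

**Lemma 3 (One Round).** *Suppose $\mathbb E\|W\|^2\le Bb^2$. With $c_0,K>0$ depending only on $q,r,\tau,B$:*

*(a) $\bar C(u)-1\ge c_0(1-1/u)$ for $u\ge1$, and $1-\bar C(u)\ge c_0(1-u)$ for $u\le1$.*

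*(b) $\mathbb E|F-L_u(g)|\le n^{-1/2}+\kappa e_n$.*

*(c) $\mathbb E|G-\bar C(u)|\le K\big(n^{-1/2}+e_n+\|\mathbb EWW^\top\|^{1/2}/(b\sqrt u)\big)$.*

*Proof.* (a) Let $D=\|W\|/b$, $s_1=\psi^{-1}(p_c/2)$ and $s_2=\sqrt{4B/p_c}$. Equation (4) gives $\Pr(D\ge s_1)\ge p_c/2$, and Markov's inequality gives $\Pr(D>s_2)\le p_c/4$. Hence $D\in[s_1,s_2]$ with probability at least $p_c/4$.

Now $\mathbb EL_u(g)=\mathbb E\psi(D/\sqrt u)$, and $\psi'$ is positive and continuous on $(0,\infty)$. So the slope of $\bar C$ on $[1/2,2]$ is bounded below. Monotonicity gives the claim for all $u$.

(b) By Lemma 1, replacing each $w_i$ by $W_i$ changes $F$ by at most $\kappa e_n$ in $L^1$. Given $g$, the new indicators are independent with mean $L_u(g)$.

(c) Combine (b), Lemma 2 and the conditional variance bound for $G$. ∎

**Lemma 4 (From One Round to the Trajectory).** *Assume the inequalities of Lemma 3(a), and write $u_t=N_t/N_\dagger$. Suppose that, for some $K_0\ge2$ and $\omega>0$, the following hold at every time and every state before collapse.*

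- *(H1) $\mathbb E|G-\bar C(u)|\le K_0\,\omega\,(u^{-1/2}+u^{-1})$.*
- *(H2) From $u\le1/4$, the process almost surely collapses or reaches $u_t>1/4$. It reaches $u_t>1/4$ with probability at most $K_0u$.*

*Then both conclusions of Theorem 2 hold with $\varepsilon=K\omega\sqrt{u_1}/|u_1-1|$, where $K$ and $c$ depend only on $c_0$ and $K_0$.*

*Proof.* **Growth.** For $u>1$, call a round good if $G\ge1+\frac{c_0}2(1-1/u)$. A good round multiplies $u-1$ by at least $1+c_0/2$. By (H1) and Markov's inequality, a round fails to be good with probability at most

$$K\omega\frac{\sqrt u}{u-1}\le K\omega\big((u-1)^{-1}+(u-1)^{-1/2}\big).$$

Sum this bound over the time of the first failure. Both series are geometric, so all rounds are good except with probability $K\omega\sqrt{u_1}/(u_1-1)$.

On that event $u_t$ grows geometrically. By (H1), the sum $\sum_t|G_t-\bar C(u_t)|$ restricted to the event has finite expectation. Hence $G_t\to1+r$ almost surely on it.

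**Collapse.** Let $u_0=1/(2K_0)$. For $u\in[u_0,1)$, call a round good if $G\le1-\frac{c_0}2(1-u)$. Such a round multiplies $1-u$ by at least $1+c_0u_0/2$, and it fails with probability at most $K\omega/(1-u)$. Summing as before, the process collapses or falls below $u_0$, except with probability $K_1\omega/(1-u)$.

Let $\pi$ be the supremum of the probability of never collapsing, over all starting times and all states with $u\le1/2$. The population at most doubles in a round, so the first crossing above $1/4$ lands at $u\le1/2$. By (H2), the probability of never collapsing from $u<u_0$ is therefore at most $K_0u\pi\le\pi/2$.

It follows that $\pi\le2K_1\omega+\pi/2$, that is, $\pi\le4K_1\omega$. The probability of never collapsing from $u_1$ is thus at most $4K_0K_1\omega u_1$ if $u_1<u_0$, and at most $K_1\omega/(1-u_1)+2K_1\omega$ otherwise. Both bounds are at most $K\omega\sqrt{u_1}/(1-u_1)$. ∎

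### A.2 Expected growth

*Proof of Theorem 1.* Rescale so that $R=1$. The feasible set defining $\Psi$ is compact. Taking $m=0$ gives $\Psi\ge\psi$. Since $a_j\le2$ and their mean square is at most 1, we have $\Psi(s)<\psi(2s)$ for $s>0$. The function $\Psi$ is Lipschitz, and evaluating a maximizer at a larger $s$ shows that it is strictly increasing. These facts give the inequalities in (c).

(a) Let $z$ have any law on the unit ball, with mean $\mu$. Put $m=\|\mu\|$, $D=\|z-\mu\|$ and $\zeta=\langle z-\mu,\mu\rangle$. Then $D^2\le1-m^2-2\zeta$.

If $D<1-m$, then $\zeta\le m(1-m)$, so also $(1-m)^2\le1-m^2-2\zeta$. As $\mathbb E\zeta=0$, the variable $D'=\max(D,1-m)$ satisfies

$$D'\in[1-m,1+m],\qquad \mathbb ED'^2\le1-m^2.$$

Consider the least concave majorant of $w\mapsto\psi(s\sqrt w)$ on $[(1-m)^2,(1+m)^2]$. It is nondecreasing, and each of its values is attained by a mixture of two points. Jensen's inequality therefore gives $\mathbb E\psi(sD)\le\Psi(s)$.

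Apply this to the empirical law of the records, with $s=\sqrt n/((n-1)\gamma)$. We obtain $p_n(\gamma)\le\Psi(s)\le p_c$.

(b) Take a maximizer at $s=\Psi^{-1}(p_c)$, and let $D$ equal $a_1$ with probability $\pi$ and $a_2$ otherwise. If $m=0$, let $z=\pm e_1$ with a fair sign. If $m>0$, use an independent fair sign and set

$$z=\big(t,\pm\sqrt{1-t^2},0,\dots,0\big),\qquad t=\frac{1+m^2-D^2}{2m}\in[-1,1].$$

In both cases $\mathbb Ez=me_1$ and $\|z-\mathbb Ez\|=D$. By the law of large numbers and bounded convergence,

$$p_n((1-\epsilon)\gamma_{\rm wc})\to\mathbb E\psi\big(sD/(1-\epsilon)\big)>p_c.$$

(c) For the equality, note that $r\ge q$ implies $s_c^2\ge2\tau$. The function $f(w)=\psi(\sqrt w)$ is concave on $[2\tau,\infty)$. We claim that on $[0,2\tau]$ it lies below its tangent at $2\tau$.

Write $w=2\tau(1-x)$, $k=\sqrt{\tau/2}\le1$ and $a=kx/\sqrt{1-x}$. The claim reads $\int_0^ae^{-t^2/2}dt\ge kx$, and it follows from

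$$\int_0^ae^{-t^2/2}dt\ge\frac a{\sqrt{1+a^2}}=\frac{kx}{\sqrt{1-x+k^2x^2}}\ge kx.$$

For the first inequality, the difference of the two sides vanishes at zero and has a positive limit. Its derivative $e^{-a^2/2}-(1+a^2)^{-3/2}$ changes sign once, from positive to negative.

So $f$ has an increasing concave majorant that agrees with it at $s_c^2$. Jensen's inequality gives $\Psi(s_c)=\psi(s_c)=p_c$. ∎

### A.3 Survival and collapse

*Proof of Theorem 2.* We verify the hypotheses of Lemma 4 with $\omega=N_\dagger^{-1/2}+d_*^{-1/2}$. This suffices, because $u_1=\alpha^2$ and $N_\dagger=N_0/\alpha^2$.

Since $w_1-W_1=\mu-\bar z_{(1)}$, we have $\mathbb E\|w_1-W_1\|\le b\sqrt{2B/n}$. Also $\|\Sigma\|\le Bb^2/d_*$. Lemma 3(c) now gives (H1).

For (H2), let $u\le1/4$. We need two facts. First, monotonicity and the Lipschitz bound for $\psi$ give

$$C_n\le\bar C(1/4)+4\kappa\sqrt{2B/n}.$$

Thus $C_n\le1$ once $n$ exceeds a constant $n_0$.

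Second, $\mathbb E[w_1\mid z_1]=W_1$, so $\mathbb E\|w_1\|\ge\mathbb E\|W\|\ge bp_c/\kappa$. Also $\mathbb E\|w_1\|^2\le2Bb^2$. The Paley–Zygmund inequality then gives $p_n\ge c$. The population decreases in the round with probability at least $cq(1-r)^n$, so it cannot remain in $\{u\le1/4\}$ forever without collapsing.

Let $h(n)$ be the probability of reaching $u_t>1/4$ from $n$, with $h(0)=h(1)=0$, and put $h_0=\max_{n\le n_0}h(n)$. We may assume $N_\dagger\ge8n_0$, since otherwise the bound in (H2) holds with $K_0=8n_0$.

By the first fact, $N_t$ is a supermartingale until it leaves $(n_0,N_\dagger/4]$. Hence

$$h(n)\le4n/N_\dagger+h_0.$$

By the second fact, from $n\le n_0$ the population decreases in every round until collapse, with probability at least a constant $c_1>0$. Otherwise it is at most $2n_0$ after the first round without a decrease. The strong Markov property gives

$$h_0\le(1-c_1)(8n_0/N_\dagger+h_0).$$

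So $h_0\le K/N_\dagger$, and $h(n)\le Ku$. ∎

*Proof of Corollary 1.* Let $z$ be the centered Gaussian before clipping. Put $T_0=\operatorname{Tr}\Sigma_0$ and $R_1=\min(R,\sqrt{T_0})$. Since $\operatorname{Var}\|z\|^2\le2\|\Sigma_0\|T_0$ and $\|W\|=\min(\|z\|,R)$,

$$\mathbb E\big(\|W\|/R_1-1\big)^2\le\mathbb E\big(\|z\|/\sqrt{T_0}-1\big)^2\le2\|\Sigma_0\|/T_0.$$

As $\psi$ is Lipschitz and $\psi'(s_c)>0$, equation (4) yields

$$b=\frac{R_1}{s_c}\Big(1+O\big(\sqrt{\|\Sigma_0\|/T_0}\big)\Big). \tag{7}$$

In particular $B$ stays bounded. For a unit vector $e$, the quantity $\mathbb E\langle W,e\rangle^2$ is at most $\|\Sigma_0\|$. It is also at most $R^2\big(4\|\Sigma_0\|/T_0+\Pr(\|z\|^2<T_0/4)\big)$. Thus $\|\Sigma\|=o(R_1^2)$ and $d_*\to\infty$. Apply Theorem 2. ∎

*Proof of Proposition 1.* (a) Constants in $O(\cdot)$ depend only on $q,r,\tau,A$. By (7), $s:=\sqrt d/(b\alpha)=s_c+O(\delta)$. Put $\rho=\|g\|/\sqrt d$. By rotational invariance, with $\xi\sim\mathcal N(0,I_d)$,

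$$L_{u_1}(g)=\Pr_\xi\big(s^2\|\xi\|^2/(2d)+s\rho\,\xi_1>\tau\big).$$

We have $\xi_1^2/d\le d^{-1/2}$ except with probability $d^{-1/2}$. The sum $\sum_{j\ge2}\xi_j^2/d$ is independent of $\xi_1$, and is within $O(d^{-1/2})$ of 1 in $L^1$. Since $\xi_1$ has a bounded density, uniformly for $\rho\in[1/2,2]$,

$$L_{u_1}(g)=\Phi\big(\Phi^{-1}(p_c)/\rho\big)+O(\delta).$$

The main term has nonzero derivative at $\rho=1$, because $q\ne r$. Moreover $\sqrt{2d}(\rho-1)$ is asymptotically standard normal. Fix a large $H$. For small $\delta$, there is therefore an event of probability at least $2c_H>0$ on which

$$1+r-(q+r)L_{u_1}(g)\ge1+Hd^{-1/2}-O(\delta).$$

By Lemma 3(b), $|F-L_{u_1}(g)|\le K_HN_0^{-1/2}$ outside an event of probability $c_H$. Given the records and $g$, the users' coins have variances bounded below. By the Berry–Esseen theorem, $G$ exceeds its conditional mean by $(H+2K_H)N_0^{-1/2}$ with probability bounded below.

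Consequently, $u_2=\alpha^2G\ge1+H\delta/2$ with probability bounded below. From such a state, Lemma 4 gives survival with probability $1-O(1/H)\ge1/2$. Reversing both fluctuations gives $u_2\le1-H\delta/2$ with probability bounded below, and then collapse with probability at least $1/2$.

(b) Choose $p'\in(p_c,1/2)$. The set

$$\mathcal O=\{g:\Pr_W(\langle W,g\rangle>\tau Ab)>p'\}$$

is open by Fatou's lemma. For almost every direction $e$ we have $\Pr(\langle W,e\rangle>0)=1/2$, so $\mathcal O$ contains large multiples of $e$. It therefore has positive Gaussian measure. For $g\in\mathcal O$ and $u\le A^2$, we have $L_u(g)>p'$.

Take $u_0$ from the proof of Lemma 4. For $u\in[u_0,A^2]$ and large $N_0$, Lemma 3(b) and the conditional variance bound give $\Pr(G\le1-c)\ge c$. A bounded number of such rounds brings $u$ below $u_0$. From there, collapse has probability at least $1/2$ by (H2). ∎

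### A.4 The optimal noise scale

*Proof of Theorem 3.* The transition probabilities are continuous in $\gamma\in[0,\infty)$, and $\mathcal E_T(\gamma)\to\infty$ as $\gamma\to\infty$. So minimizers exist. Put

$$S(\gamma)=\sum_{t=1}^T\mathbb E\frac{N_0}{\max(N_t,1)},\qquad \bar p(\gamma)=\sup_{n\ge N_0}p_n(\gamma).$$

We first show that, uniformly in $\gamma$,

$$H_T+c\,p_{N_0}(\gamma)-K/N_0\le S(\gamma)\le H_T+K\big(\bar p(\gamma)+1/N_0\big). \tag{8}$$

**Lower bound in (8).** Jensen's inequality gives $\mathbb E[1/\max(N_t,1)]\ge1/(\mathbb EN_t+1)$. Use $\mathbb EN_2=N_0C_{N_0}(\gamma)$ for $t=2$, and $\mathbb EN_t\le N_0(1+r)^{t-1}$ for the other rounds. The latter bound holds under any adaptive schedule, which also proves the claim about schedules.

**Upper bound in (8).** Let $\tilde G=\max(N_{t+1},1)/n$ and $a=1+r$. We have $\mathbb EG=a-(q+r)p_n$ and $\mathbb E(G-a)^2\le1/n+4p_n$.

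The variable $N_{t+1}$ stochastically dominates $\operatorname{Bin}(n,1-q)$. So $G\ge(1-q)/2$ except with probability $e^{-cn}$, while always $1/\tilde G\le n$. On the likely event, use the identity

$$\frac1G=\frac1a-\frac{G-a}{a^2}+\frac{(G-a)^2}{a^2G}.$$

Together with Chebyshev's inequality for $\Pr(G<1)$, this gives

$$\mathbb E\frac1{\tilde G}\le\frac1a+K\Big(p_n+\frac1n\Big),\qquad \mathbb E\frac{\mathbf 1_{G<1}}{\tilde G}\le K\Big(p_n+\frac1n\Big).$$

Define $f_k(n)=\mathbb E[n/\max(N_{k+1},1)\mid N_1=n]$, so that $f_k(1)=1$ and

$$f_k(n)=\mathbb E\big[f_{k-1}(\max(N_2,1))/\tilde G\big].$$

The first inequality above gives $f_k\le K^k$ at every state. Splitting according to whether $G\ge1$, induction on $k$ gives

$$\sup_{n\ge N_0}f_k(n)\le a^{-k}+K_k(\bar p+1/N_0).$$

Summing over $k<T$ proves (8).

**Tail estimates.** For fixed $\epsilon\in(0,1)$ and large $N_0$, we claim that

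$$\bar p((1+\epsilon)\gamma_0)=O(1/N_0),\qquad p_{N_0}((1-\epsilon)\gamma_0)\ge N_0^{-1+\epsilon/2}. \tag{9}$$

For bounded records, Chebyshev's inequality gives $\|w_1\|\le(1+\epsilon)R_0$ except with probability $O(1/n)$. By (6), $\psi(\tau/\sqrt{2\ln N_0})\le e^{\tau/2}/N_0$. This proves the first estimate.

For the second, $\|w_1\|\ge(1-\epsilon/2)R_0$ with probability bounded below, and $\ln\psi(s)\sim-\tau^2/(2s^2)$ as $s\to0$. The resulting exponent of $1/N_0$ is $(1-\epsilon)^2/(1-\epsilon/2)^2$, which is less than $1-\epsilon/2$.

For Gaussian records, $p_n(\gamma)=P(\gamma\sqrt{n-1})$, where $P(x)=\mathbb E\psi(\|W\|/x)$ is decreasing. Put $\ell=\sqrt{\|\Sigma\|}$. For any $\ell'>\ell$, (6) and the inequality of arithmetic and geometric means give

$$P(x)\le e^{\tau/2-\tau x/\ell'}\,\mathbb Ee^{\|W\|^2/(2\ell'^2)},$$

and the expectation is finite. Restricting to $\|W\|^2\ge\tau x\ell$ gives $\ln P(x)\ge-(1+o(1))\tau x/\ell$. Hence $\ln P(x)\sim-\tau x/\ell$, which implies (9).

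**The minimizer.** Compare $\gamma^*$ with $(1+\epsilon)\gamma_0$. By (8) and (9),

$$\big(d+\gamma^{*2}\operatorname{Tr}\Sigma^{-1}\big)\big(H_T+c\,p_{N_0}(\gamma^*)-K/N_0\big)\le\big(d+(1+\epsilon)^2\gamma_0^2\operatorname{Tr}\Sigma^{-1}\big)\big(H_T+K/N_0\big).$$

Dropping the leakage term gives $\gamma^{*2}\le(1+\epsilon)^2\gamma_0^2+O(1/N_0)$, and $1/N_0=o(\gamma_0^2)$.

Dropping $\gamma^{*2}$ instead gives $p_{N_0}(\gamma^*)=O(\gamma_0^2)\le N_0^{-1+o(1)}$. Since $p_{N_0}$ is nonincreasing, (9) forces $\gamma^*>(1-\epsilon)\gamma_0$. Thus $\gamma^*\sim\gamma_0$, and the same comparison gives the stated value of $\mathcal E_T(\gamma^*)$.

Finally, at $\gamma=0$ and without atoms, every record leaks almost surely. Then $\max(N_t,1)$ has the law of $\max(\operatorname{Bin}(N_0,(1-q)^{t-1}),1)$. Binomial concentration gives the last claim. ∎

## B Proofs from Section 4

Let $A_{(i)}=A-x_ix_i^\top$. Subtracting the normal equations with and without record $i$ gives

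$$\hat\theta-\hat\theta_{(i)}=A_{(i)}^{-1}x_i\,(y_i-x_i^\top\hat\theta)=A^{-1}x_i\,(y_i-x_i^\top\hat\theta_{(i)}). \tag{10}$$

*Proof of Theorem 4.* Write $\Delta_i=\hat\theta-\hat\theta_{(i)}$, so that $\|v_i\|=\sqrt n\|\Delta_i\|/\gamma$.

(a) Let $\mathsf e_i=y_i-x_i^\top\hat\theta$ and $h_i=x_i^\top A^{-1}x_i$. Comparing the ridge objective at $\hat\theta$ and at zero gives $\sum_i\mathsf e_i^2\le nY^2$. Also $\sum_ih_i\le d$.

By (10), $\|\Delta_i\|\le R|\mathsf e_i|/\lambda$. Using $\psi(s)\le\kappa_\tau s$ and Cauchy–Schwarz,

$$p_n\le\frac{\kappa_\tau RY\sqrt n}{\lambda\gamma}.$$

For the other branch of the minimum, at most $2d$ records have $h_i>1/2$. For the others, the Sherman–Morrison formula gives

$$\|A_{(i)}^{-1}x_i\|^2\le\frac{x_i^\top A_{(i)}^{-1}x_i}\lambda=\frac{h_i}{\lambda(1-h_i)}\le\frac{2h_i}\lambda .$$

By Cauchy–Schwarz, their shifts $\|\Delta_i\|$ sum to at most $Y\sqrt{2nd/\lambda}$. Hence

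$$p_n\le\frac{2d}n+\frac{\kappa_\tau Y\sqrt{2d/\lambda}}\gamma .$$

Since $2d/n\le p_c/2$ and $2\sqrt2<3$, one of these two bounds gives $p_n\le p_c$.

(b) Let $\rho=\min(R,\sqrt{\lambda d/n})$, so that $\Gamma=\rho Y\sqrt n/\lambda$. Take $y=Y$, and let $x$ be $\rho$ times a uniformly random coordinate vector. If $k$ records, including the first, use the coordinate of $x_1$, then

$$\|\Delta_1\|=\frac{\rho Y\lambda}{(\lambda+\rho^2k)(\lambda+\rho^2(k-1))}.$$

We have $\mathbb E\rho^2k\le(\lambda d/n)(1+n/d)\le2\lambda$. Put $\eta=(1-p_c)/2$. Markov's inequality gives $\rho^2k\le2\lambda/\eta$ with probability at least $1-\eta$. Therefore

$$p_n\ge(1-\eta)\,\psi\Big(\frac{\Gamma}{\gamma(1+2/\eta)^2}\Big).$$

As $1-\eta>p_c$, this exceeds $p_c$ once $\gamma/\Gamma$ is below a constant depending only on $q,r,\tau$. ∎

*Proof of Theorem 5.* We use the following bound of Davidson and Szarek (2001). For an $m\times d$ standard Gaussian matrix with $m\ge d$, all singular values lie in $[\sqrt m-\sqrt d-x,\sqrt m+\sqrt d+x]$ with probability at least $1-2e^{-x^2/2}$. Integrating in $x$ gives, for $n>d$,

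$$\mathbb E\|A/n-\Sigma\|^2\le Kd/n. \tag{11}$$

We also use the Chernoff bound $\Pr(\chi_d^2\le xd)\le\sqrt{ex}$. All estimates below are uniform in $t$.

**The scale $b$.** We have $\mathbb EWW^\top=\sigma^2\Sigma^{-1}$, so (4) and $\psi(s)\le\kappa s$ give $b\le K\sqrt d$. For a small constant $c$, we have $\|W\|\ge c\sqrt d$ with probability at least $(1+p_c)/2$. By (4), this forces $b\ge c'\sqrt d$. Thus Lemma 3 applies with a constant $B$, and $\|\mathbb EWW^\top\|/b^2\le K/d$.

As $d\to\infty$, the ratio $\|\Sigma^{-1}x\|/\sqrt{\operatorname{Tr}\Sigma^{-1}}$ tends to 1 in probability. This gives the stated asymptotics of $\gamma_\dagger$.

**Hypothesis (H1).** We show that

$$\mathbb E\min(1,\|w_1-W_1\|/b)\le K\sqrt{d/n}. \tag{12}$$

This is trivial for $n<100d$. Otherwise, the event $\mathcal A=\{X_{(1)}^\top X_{(1)}\succeq n\Sigma/4\}$ fails with probability at most $2e^{-n/18}$. By (10),

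$$w_1-W_1=(nA^{-1}-\Sigma^{-1})x_1\xi_1+nA^{-1}x_1\,x_1^\top(\theta_t^*-\hat\theta_{(1)}).$$

On $\mathcal A$, we have $\|nA^{-1}\|\le4\beta$ and $\|nA^{-1}-\Sigma^{-1}\|\le4\beta^2\|A/n-\Sigma\|$. By (11) and Cauchy–Schwarz, the first term contributes at most $Kd/\sqrt n$ in expectation on $\mathcal A$.

The bias–variance decomposition gives, on $\mathcal A$,

$$\mathbb E\big[\|\hat\theta_{(1)}-\theta_t^*\|^2\mid X_{(1)}\big]\le\sigma^2\operatorname{Tr}A_{(1)}^{-1}+\lambda^2\beta^2\|A_{(1)}^{-1}\|^2\le Kd/n.$$

Since $x_1$ is independent of $(\mathcal A,\hat\theta_{(1)})$, the second term also contributes at most $Kd/\sqrt n$. Dividing by $b$ proves (12).

Consequently $e_n\le K\max(1,u^{-1/2})\sqrt{d/n}$. Lemma 3(c) now gives (H1) with $\omega=\sqrt{d/N_\dagger}+d^{-1/2}$.

**Hypothesis (H2).** For every $n>d$, (10) gives

$$\|w_1\|\ge\frac{n\,\|x_1\|\,|y_1-x_1^\top\hat\theta_{(1)}|}{\|A\|}.$$

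By (11), $\mathbb E\|A\|\le Kn$. The residual is $\xi_1$ plus a term independent of $\xi_1$, so it has a bounded density. A union bound with the $\chi^2$ estimate shows that $\|w_1\|\ge cb$ with probability at least $(1+p_c)/2$. Hence

$$p_n\ge\frac{1+p_c}2\,\psi(c/\sqrt u).$$

This is bounded below for $u\le1/4$. As in the proof of Theorem 2, the process cannot remain in that range forever without collapsing.

The bound also gives $C_n\le1$ whenever $u\le u_*$, for a constant $u_*\in(0,1/4]$. The population is a supermartingale in this range, so it reaches $u_t>u_*$ with probability at most $u/u_*$. For $u>u_*$ that bound is trivial. This proves (H2), and Lemma 4 completes the proof. ∎
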